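\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}_p}
\newcommand{\I}{\mathbb I}
\newcommand{\J}{\mathcal J}
\newcommand{\Lb}{\mathcal L}
\newcommand{\Lip}{\operatorname{Lip}}

\title{On the equivalence between Stein factors\\ and Fisher information inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $3$, the best constant with which the square root of the generalized Fisher information distance bounds a difference of expectations. For every target density that is positive on an open convex subset of $\R^d$ and zero elsewhere, and every integrable test function, it is a mean oscillation (BMO) norm of the solutions of the Stein equation. For log-concave targets it is also equivalent, with universal constants, to a Stein factor for exchangeable pairs, and to the constant obtained by testing only Lipschitz perturbations of the log-density. We apply these results to probability metrics and to Hoeffding's inequality for bounded observables of Langevin diffusions.
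\end{abstract}

\section{Foreword}

Let $p$ be a density on the line, $l$ a test function, and $f_l$ the solution of the Stein equation $(fp)'/p=l-\E_p[l]$. Ley and Swan \cite{LS11,LS13} showed that
\begin{equation}\label{eq:LS}
|\E_q[l]-\E_p[l]|\le \sqrt{\E_q[f_l^2]}\,\sqrt{\J(p,q)},\qquad \J(p,q)=\E_q\big[(p'/p-q'/q)^2\big].
\end{equation}
The supremum over $q$ of the first factor is $\|f_l\|_\infty$, the ``magic factor'' of Stein's method. Thus Stein factors produce information inequalities. Does every such inequality come from a Stein factor?

For the factor $\|f_l\|_\infty$ the answer is no: it can exceed the best constant by an arbitrarily large ratio, even for the Gaussian (Example \ref{ex:sharp}). We show that the answer is yes, in every dimension, if the Stein equation is solved locally and its solutions are measured in mean square. Theorem \ref{th:bmo} proves this for every target that is positive on an open convex set and zero elsewhere.

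For log-concave targets more is true (Theorem \ref{th:lc}). The best constant is equivalent to a uniform Stein factor for exchangeable pairs. Moreover, for each single test function, a bound by the $L^\infty$ norm of the score $\nabla\log(p/q)$ implies a bound by its $L^s(q)$ norm for every $s>1$, and in particular by $\sqrt{\J(p,q)}$. The losses in these comparisons depend neither on the dimension, nor on the target, nor on the test function.

\section{Results}

Let $\mathcal G$ be the collection of probability densities $p$ on $\R^d$, $d\ge1$, which are positive almost everywhere on an open convex set $S$ and vanish outside it. Fix $p\in\mathcal G$, and let $\Lb$ be the space of bounded Lipschitz functions on $S$. For $w\in\Lb$ we have $\Lip(w)=\|\nabla w\|_\infty$, and $\nabla w=0$ almost everywhere on each level set of $w$. The norms $\|\cdot\|_s$ are those of $L^s(p)$, and $1/s+1/s'=1$. Throughout, $l\in L^1(p)$ and
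$$\langle l,w\rangle:=\E_p\big[(l-\E_p[l])\,w\big].$$
The letter $C$ denotes universal constants and $C_s$ constants depending only on $s$. The best constants defined below may be infinite.

\begin{definition}\label{def:kappa}
Let $\mathcal Q(p)$ be the set of densities $q=up$ with $\log u\in\Lb$. The \emph{generalized score} of such a $q$ is $r(p,q)=-\nabla\log u$, and $\J(p,q)=\E_q[|r(p,q)|^2]$. For $1\le s\le\infty$, let $\kappa_s(l)$ be the best constant in
$$|\E_q[l]-\E_p[l]|\le\kappa_s(l)\,\|r(p,q)\|_{L^s(q)},\qquad q\in\mathcal Q(p).$$
\end{definition}

Clearly $\kappa_s(l)$ is nonincreasing in $s$. Our main object is $\kappa_2(l)$. Let $0\le u\in\Lb$, apply the definition to the density proportional to $(u+\varepsilon)p$, and let $\varepsilon\to0$. This gives
\begin{align}
|\langle l,u\rangle|&\le\kappa_2(l)\,\sqrt{\E_p[u]}\,\sqrt{\E_p\big[\I_{\{u>0\}}|\nabla u|^2/u\big]},\label{eq:hom2}\\
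|\langle l,u\rangle|&\le\kappa_\infty(l)\,L\,\E_p[u]\qquad\text{if }|\nabla u|\le Lu\text{ a.e.}\label{eq:hominf}
\end{align}

\begin{remark}\label{rem:dense}
The class $\mathcal Q(p)$ spares us regularity assumptions on $p$. If $p$ is continuous and positive on $\R^d$, then $\Lb$ is dense in the weighted Sobolev space $H^1(p)$. Truncating and approximating $\sqrt{q/p}$ in \eqref{eq:hom2} then shows that $\kappa_2(l)$ is also the best constant over all $q$ with $\sqrt{q/p}\in H^1(p)$ and $l\in L^1(q)$.
\end{remark}

The Stein operator of the density approach is $\mathcal T(f,p)=\operatorname{div}(fp)/p$; see \cite{LS11,MRRS23}. We use it on subsets of $S$.

\begin{definition}\label{def:beta}
Let $U\subseteq S$ be open and nonempty. A vector field $f\in L^1(U,p)$ \emph{solves the Stein equation $\mathcal T(f,p)=l-\E_p[l]$ on $U$} if
$$\langle l,w\rangle=-\E_p[\I_U\,f\cdot\nabla w]\quad\text{for all }w\in\Lb\text{ which vanish on }S\setminus U.$$
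For $1\le s<\infty$, the \emph{local Stein factor} is
$$\beta_s(l)=\sup_U\ \inf\Big\{\|f\|_{L^{s'}(\Pp(\,\cdot\,|U))}\ :\ f\text{ solves the Stein equation on }U\Big\}.$$
\end{definition}

If $f_l$ is a solution on $S$, then the solutions on $U$ are the fields $f_l-v$ with $\mathcal T(v,p)=0$ on $U$. So $\beta_s(l)$ is a BMO norm of $f_l$, in which the solutions of the homogeneous equation take the place of the constants.

By the Hahn--Banach theorem, the least $L^{s'}(U,p)$ norm of a solution on $U$ is the norm of the functional $\nabla w\mapsto\langle l,w\rangle$ on the subspace of $L^s(U,p;\R^d)$ formed by the admissible gradients. For a given $w$ the smallest admissible set is $U=\{w\neq0\}$. Hence $\beta_s(l)$ is the best constant in
\begin{equation}\label{eq:dual}
|\langle l,w\rangle|\le\beta_s(l)\,\Pp(w\ne0)^{1/s'}\,\|\nabla w\|_s,\qquad w\in\Lb.
\end{equation}
We take \eqref{eq:dual} as the definition of $\beta_\infty(l)$. By H\"older's inequality on $\{w\ne0\}$, the factor $\beta_s(l)$ is nonincreasing in $s$.

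\begin{example}\label{ex:basic}
\mbox{}
\begin{enumerate}
\item For $s=1$ we have $\|r(p,q)\|_{L^1(q)}=\|\nabla u\|_1$. Therefore $\kappa_1(l)=\beta_1(l)$, and this is the least sup norm of a solution on $S$, that is, the classical magic factor.
\item Let $S=(a,b)\subseteq\R$ and $f_l(x)=p(x)^{-1}\int_a^x(l-\E_p[l])p$. On an interval $I$ with both endpoints in $S$, the solutions are $f_l-c/p$, $c\in\R$. If $I$ shares an endpoint with $S$, then $w$ is free at that endpoint, which forces $c=0$. Solutions on the components of an open set can be glued. Thus
\begin{equation}\label{eq:1d}
\beta_2(l)^2=\sup_I\ \inf_{c}\ \E_p\Big[\Big(f_l(X)-\frac{c}{p(X)}\Big)^2\ \Big|\ X\in I\Big],
\end{equation}
where $I$ runs over the open subintervals of $S$, and $c=0$ if $I$ shares an endpoint with $S$.
\end{enumerate}
\end{example}

Our first result sharpens the uniform version of \eqref{eq:LS} and reverses it.

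\begin{theorem}[Local Stein factors]\label{th:bmo}
For every $p\in\mathcal G$ and $l\in L^1(p)$,
$$\kappa_2(l)\le\beta_2(l)\le3\,\kappa_2(l).$$
Moreover $\kappa_s(l)\le\beta_s(l)$ for all $1\le s\le\infty$.
\end{theorem}

\begin{proof}
Let $q=up\in\mathcal Q(p)$, $r=r(p,q)$, and $w_t=\log_+(u/t)\in\Lb$ for $t>0$. Then
$$u=\int_0^\infty w_t\,dt,\qquad \{w_t\ne0\}=\{u>t\},\qquad|\nabla w_t|=|r|\,\I_{\{u>t\}}\ \text{ a.e.}$$
For $s<\infty$, Fubini's theorem, \eqref{eq:dual} and H\"older's inequality in $t$ give
$$|\langle l,u\rangle|\le\beta_s(l)\int_0^\infty\Pp(u>t)^{1/s'}\,\E_p\big[|r|^s\I_{\{u>t\}}\big]^{1/s}dt\le\beta_s(l)\,\E_p[u]^{1/s'}\,\E_p[|r|^su]^{1/s}.$$
Since $\E_p[u]=1$, we get $\kappa_s(l)\le\beta_s(l)$. For $s=\infty$, bound the integrand by $\Pp(u>t)\|r\|_\infty$.

For the converse, let $0\le w\in\Lb$. Put $\varphi(x)=x^4e^{-x}$ and $\psi(x)=\varphi'(x)^2/\varphi(x)=x^2(4-x)^2e^{-x}$. For every $y>0$,
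$$\int_0^\infty\varphi(y/t)\,dt=2y,\qquad\int_0^\infty\varphi(y/t)\,\frac{dt}t=6,\qquad\int_0^\infty\psi(y/t)\,\frac{dt}t=6.$$
Apply \eqref{eq:hom2} to each function $\varphi(w/t)$, and then the Cauchy--Schwarz inequality for $dt/t$:
\begin{align*}
2|\langle l,w\rangle|&\le\kappa_2(l)\int_0^\infty\sqrt{\E_p[\varphi(w/t)]}\,\sqrt{\E_p[\psi(w/t)|\nabla w|^2]}\;\frac{dt}t\\
&\le6\,\kappa_2(l)\sqrt{\Pp(w>0)}\,\|\nabla w\|_2.
\end{align*}
For signed $w$, add the bounds for $w_+$ and $w_-$ and use the Cauchy--Schwarz inequality once more. By \eqref{eq:dual}, $\beta_2(l)\le3\kappa_2(l)$.
\end{proof}

The closest earlier result that we know is due to Maz'ya and Verbitsky \cite{MV05}. For Lebesgue measure on $\R^d$ they show that $|\int Vg^2|\le K\|g\|_{L^2}\|\nabla g\|_{L^2}$ holds for some $K$ exactly when $V$ is the divergence of a BMO field. That result rests on Euclidean harmonic analysis, and its constants depend on $d$. Testing a signed potential on arbitrary sets is in the spirit of their capacitary criterion \cite{MV02}. Slicing along level sets is the truncation method of Maz'ya; see also \cite{BCLS95}. For probability measures, Guillin, L\'eonard, Wu and Yao \cite{GLWY09} express $\kappa_2(l)$ through the top of the spectrum of a family of Schr\"odinger operators, and bound it under spectral gap or Lyapunov conditions; see also \cite{GLWW09}.

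We turn to the form of the Stein equation used in Stein's monograph \cite{S86}.

\begin{definition}\label{def:M}
Let $M(l)$ be the infimum of the numbers $M$ with the following property. For every $\varepsilon>0$ there are an exchangeable pair $(X,X')$ with $X\sim p$, and an antisymmetric Borel function $F$ with $\E|F(X,X')|<\infty$, such that
$$\E\Big|\,\E[F(X,X')\,|\,X]-\big(l(X)-\E_p[l]\big)\Big|\le\varepsilon$$
and
$$\tfrac12\,\E\big[\,|F(X,X')|\,|X-X'|\ \big|\ X\big]\le M\quad\text{a.s.}$$
\end{definition}

The last conditional expectation is a variant of the one in Chatterjee's concentration inequalities \cite{C07}. For a bounded Borel function $w$ on $S$, set
$$D(w)=\sup\ \E\left[\frac{|w(X)-w(X')|}{|X-X'|}\right],$$
where the supremum is over all couplings of $X\sim p$ and $X'\sim p$, and $0/0=0$.

\begin{lemma}\label{lem:atoms}
If $\beta_\infty(l)$ and $D(w)$ are finite, then $|\langle l,w\rangle|\le6\,\beta_\infty(l)\,D(w)$.
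\end{lemma}

\begin{proof}
Let $c(x,y)=|w(x)-w(y)|/|x-y|$. Kantorovich duality holds for bounded Borel costs \cite{K84}. So there are integrable $a_n,b_n$ with $\min(c(x,y),n)\le a_n(x)+b_n(y)$ for all $x,y$ and $\E_p[a_n+b_n]\le D(w)+1/n$. Put $G_n=(a_n+b_n)/2$. Since $c$ is symmetric and vanishes on the diagonal, $G_n\ge0$ and $\min(c(x,y),n)\le G_n(x)+G_n(y)$. By Koml\'os's theorem, the Ces\`aro means of a subsequence of $(G_n)$ converge to a finite limit $G$ on a set $S_0$ of full measure. With Fatou's lemma we obtain $\E_p[G]\le D(w)/2$ and
\begin{equation}\label{eq:haj}
|w(x)-w(y)|\le|x-y|\,\big(G(x)+G(y)\big),\qquad x,y\in S_0.
\end{equation}

For $k\in\Z$, the restriction of $w$ to $A_k=S_0\cap\{G\le2^k\}$ is $2^{k+1}$-Lipschitz. Extend it to a $2^{k+1}$-Lipschitz function $w_k$ on $S$ bounded by $\sup|w|$, with $w_k=0$ if $A_k$ is empty. The difference $w_{k+1}-w_k$ is $6\cdot2^k$-Lipschitz and vanishes on $A_k$. As $k\to\infty$ we have $\langle l,w_k\rangle\to\langle l,w\rangle$ by dominated convergence. As $k\to-\infty$ we have $|\langle l,w_k\rangle|\le2^{k+1}\beta_\infty(l)\to0$. Hence \eqref{eq:dual} gives
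$$|\langle l,w\rangle|\le6\,\beta_\infty(l)\sum_{k\in\Z}2^k\,\Pp(G>2^k)\le12\,\beta_\infty(l)\,\E_p[G],$$
and the claim follows.
\end{proof}

Inequality \eqref{eq:haj} says that $G$ is a gradient of $w$ in the sense of Haj\l asz \cite{H96}. The second half of the proof is the usual atomic decomposition of such functions; compare \cite{KS08,BD10}.

\begin{theorem}[Exchangeable pairs]\label{th:pairs}
For every $p\in\mathcal G$ and $l\in L^1(p)$,
$$\tfrac12\,\beta_\infty(l)\le M(l)\le6\,\beta_\infty(l).$$
\end{theorem}

\begin{proof}
For an exchangeable pair, an integrable antisymmetric $F$ and a bounded $w$,
\begin{equation}\label{eq:anti}
\E[F(X,X')\,w(X)]=\tfrac12\,\E\big[F(X,X')\,(w(X)-w(X'))\big].
\end{equation}
If $w\in\Lb$ and $U=\{w\ne0\}$, then $|w(x)-w(y)|\le\Lip(w)|x-y|(\I_U(x)+\I_U(y))$. For a pair as in Definition \ref{def:M} we get $|\langle l,w\rangle|\le2M\Lip(w)\Pp(U)+\varepsilon\sup|w|$. This proves the first inequality.

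Let $\mathcal H_0\subset L^1(p)$ be the set of functions $h(x)=\E[F(X,X')\,|\,X=x]$, where $(X,X')$ is exchangeable with $X\sim p$, and $F$ is integrable and antisymmetric with $|F(x,y)|\,|x-y|\le2$. This set is convex. Indeed, given two laws $\pi_1,\pi_2$ of pairs with functions $F_1,F_2$, take $\pi=\theta\pi_1+(1-\theta)\pi_2$ and let $F$ be the density of $\theta F_1\pi_1+(1-\theta)F_2\pi_2$ with respect to $\pi$. Furthermore,
\begin{equation}\label{eq:support}
\sup_{h\in\mathcal H_0}\E_p[hw]=D(w)\qquad\text{for every bounded Borel }w.
\end{equation}
The inequality ``$\le$'' follows from \eqref{eq:anti}. For ``$\ge$'', symmetrize a given coupling, take $F(x,y)=2\operatorname{sign}(w(x)-w(y))\,|x-y|^{-1}\I_{\{|x-y|>\delta\}}$, and let $\delta\to0$.

Now let $6\beta_\infty(l)<B<\infty$. If $l-\E_p[l]$ were not in the $L^1(p)$ closure of $B\mathcal H_0$, the Hahn--Banach theorem and \eqref{eq:support} would give a bounded $w$ with $\langle l,w\rangle>B\,D(w)$. This contradicts Lemma \ref{lem:atoms}. Hence $M(l)\le B$.
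\end{proof}

For general targets the constants attached to different exponents are not comparable. Our main theorem says that log-concavity removes the difference, except at $s=1$.

\begin{theorem}[Log-concave targets]\label{th:lc}
Let $p\in\mathcal G$ be log-concave and $l\in L^1(p)$. For every $1<s\le\infty$,
$$\kappa_\infty(l)\le\kappa_s(l)\le\beta_s(l)\le C_s\,\kappa_\infty(l).$$
In particular $\kappa_2(l)$, $\beta_2(l)$, $\kappa_\infty(l)$ and $M(l)$ agree up to universal factors.
\end{theorem}

The equivalence of the factors $\beta_s$ is a dimension-free statement of John--Nirenberg type for the Stein equation. The proof needs two lemmas. The first is essentially due to Ambrosio, Bru\`e and Trevisan \cite{ABT18}, and we repeat their argument to obtain the form we need. The second constructs log-Lipschitz majorants of controlled mass. Its peeling step is borrowed from the classical proof that a graph has a subgraph whose minimum degree is at least half the average degree of the graph.

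\begin{lemma}\label{lem:lusin}
Let $p$ be log-concave, $1<s\le2$ and $w\in\Lb$. Then \eqref{eq:haj} holds on a set $S_0$ of full measure, for some $G\ge0$ with $\|G\|_s\le C_s\|\nabla w\|_s$.
\end{lemma}

\begin{lemma}\label{lem:major}
There is a universal constant $C_0$ with the following property. Let $p$ be log-concave, $L>0$, and $g\in\Lb$ with $0\le g\le1$. Then there is $u\in\Lb$ with $0\le u\le1$ and $|\nabla u|\le Lu$ a.e.\ such that
$$\E_p[u]\le C_0\,\E_p[g^2],\qquad\Pp(g=1,\ u<1)\le C_0\,L^{-2}\,\E_p[|\nabla g|^2].$$
\end{lemma}

It suffices to prove both lemmas for smooth targets on $\R^d$. To see this, write $p=e^{-V}$ a.e., with $V:\R^d\to(-\infty,\infty]$ convex and lower semicontinuous. Integrability gives $V(x)\ge a|x|-b$ with $a>0$. For $n\ge a$, the functions $V_n(x)=\inf_y\{V(y)+n|x-y|\}$ are convex and $n$-Lipschitz, obey the same lower bound, and increase to $V$. Mollifying $V_n$ at scale $n^{-2}$ changes it by at most $1/n$. After normalization we obtain smooth log-concave densities $p_n$ with $p_n\to p$ in $L^1(\R^d)$ and $p\le2p_n$ for large $n$. Extend $w$ or $g$ to $\R^d$, keeping its bounds and its Lipschitz constant. If it is constant on $S$, the lemma is trivial. Otherwise the integrals on the right-hand sides are positive under $p$, so they are at most twice as large under $p_n$ for large $n$. The function $G$ or $u$ constructed for such a $p_n$ then works for $p$, with the constants multiplied by at most $4$.

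So let $V$ be smooth, convex and Lipschitz on $\R^d$. Let $\mathsf A=-\Delta+\nabla V\cdot\nabla$, and let $P_t=e^{-t\mathsf A}$ be the associated symmetric Markov semigroup on $L^2(p)$. Write $\phi^*=\sup_{t>0}P_t|\phi|$. We use four known facts.
\begin{enumerate}[(a)]
\item $|\nabla P_tw|\le P_t|\nabla w|$ for $w\in\Lb$ (see \cite{BGL14}).
\item Wang's Harnack inequality \cite{W97}: for bounded $\phi\ge0$ and $\alpha>1$,
$$(P_t\phi(x))^\alpha\le P_t(\phi^\alpha)(y)\,\exp\Big(\frac{\alpha|x-y|^2}{4(\alpha-1)t}\Big).$$
\item The maximal inequality $\|\phi^*\|_s\le C_s\|\phi\|_s$ for $s>1$ (see \cite{S70}).
\item Bakry's inequality \cite{B87}: $\|\mathsf A^{1/2}w\|_s\le C_s\|\nabla w\|_s$ for $1<s\le2$. For $s=2$ this is an identity with constant $1$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:lusin}]
Let $k_t(\tau)=\pi^{-1/2}\big(\tau^{-1/2}-(\tau-t)^{-1/2}\I_{\{\tau>t\}}\big)$ for $\tau>0$. Its Laplace transform is $(1-e^{-\lambda t})/\sqrt\lambda$, and $\int_0^\infty|k_t|=4\sqrt{t/\pi}$. With $v=\mathsf A^{1/2}w$, the spectral theorem gives $w-P_tw=\int_0^\infty k_t(\tau)P_\tau v\,d\tau$. Hence, for $x$ in a set $S_0$ of full measure,
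$$|w(x)-P_tw(x)|\le4\sqrt{t/\pi}\ v^*(x).$$
This holds first for rational $t$, and then for all $t$ by continuity.

Let $x\neq y$ be in $S_0$, and put $t=|x-y|^2$ and $\alpha=(1+s)/2$. For $z$ on the segment $[x,y]$, facts (a) and (b) give
$$|\nabla P_tw(z)|\le P_t|\nabla w|(z)\le e^{1/(4(\alpha-1))}\big((|\nabla w|^\alpha)^*(x)\big)^{1/\alpha}=:G_1(x).$$
So $|P_tw(x)-P_tw(y)|\le|x-y|\,G_1(x)$, and \eqref{eq:haj} holds with $G=4\pi^{-1/2}v^*+G_1$. The bound on $\|G\|_s$ follows from (d) and from (c) with the exponents $s$ and $s/\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:major}]
Put $t=25/L^2$. Define decreasing Borel sets by $B_0=\R^d$ and
$$g_j=g\,\I_{B_j},\qquad B_{j+1}=\{x\in B_j:\ P_tg_j(x)\ge g(x)/4\}.$$
Let $B=\bigcap_jB_j$ and $g_\infty=g\,\I_B$. Since $P_t$ is symmetric and preserves positivity,
$$\E_p[g_jP_tg_j]-\E_p[g_{j+1}P_tg_{j+1}]\le2\,\E_p[(g_j-g_{j+1})P_tg_j]\le\tfrac12\,\E_p[g^2\I_{B_j\setminus B_{j+1}}].$$
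Sum over $j$ and use $\E_p[g_\infty P_tg_\infty]\le\E_p[g^2\I_B]$. This gives $\E_p[gP_tg]\le\E_p[g^2]-\frac12\E_p[g^2\I_{B^c}]$. On the other hand, $\E_p[gP_tg]\ge\E_p[g^2]-t\,\E_p[|\nabla g|^2]$ by the spectral theorem. Therefore
\begin{equation}\label{eq:peel}
\E_p[g^2\I_{B^c}]\le2t\,\E_p[|\nabla g|^2].
\end{equation}
Letting $j\to\infty$ in the definition of $B_{j+1}$ gives $P_tg_\infty\ge g_\infty/4$ everywhere. By iteration, $P_{nt}g\ge4^{-n}g$ on $B$ for all $n\ge1$.

Now set
$$u(z)=\sup_{x\in B}\ g(x)^2e^{-L|x-z|},$$
with $u=0$ if $B$ is empty. Then $0\le u\le1$ and $u(z)\le e^{L|z-z'|}u(z')$, so $u\in\Lb$ and $|\nabla u|\le Lu$. Since $u=1$ on $B\cap\{g=1\}$, the second assertion follows from \eqref{eq:peel}.

For the first assertion, let $x\in B$ and $z\in\R^d$, and choose $n\ge1$ with $(n-1)\sqrt t\le|x-z|\le n\sqrt t$. Fact (b), with $\alpha=2$ and at time $nt$, gives
$$g(x)^2\le16^n\,(P_{nt}g(x))^2\le16^ne^{n/2}\,P_{nt}(g^2)(z)\le e^{4n}P_{nt}(g^2)(z).$$
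Since $e^{-L|x-z|}\le e^{-5(n-1)}$, we obtain $u\le\sum_{n\ge1}e^{5-n}P_{nt}(g^2)$. By invariance of $p$, it follows that $\E_p[u]\le e^5\,\E_p[g^2]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lc}]
In view of Theorems \ref{th:bmo} and \ref{th:pairs}, it remains to show that $\beta_s(l)\le C_s\beta_\infty(l)$ and $\beta_\infty(l)\le C\kappa_\infty(l)$. In each case we may assume that the right-hand side is finite.

\smallskip
\emph{Step 1: $\beta_s(l)\le C_s\beta_\infty(l)$.} By monotonicity we may take $s\le2$. Let $w\in\Lb$ and let $G$ be given by Lemma \ref{lem:lusin}. Under any coupling of $p$ with itself, the event $\{w(X)\ne w(X')\}$ has probability at most $2\Pp(w\ne0)$. H\"older's inequality and \eqref{eq:haj} give
$$D(w)\le2\|G\|_s\,\big(2\Pp(w\ne0)\big)^{1/s'}\le C_s\,\Pp(w\ne0)^{1/s'}\|\nabla w\|_s.$$
We conclude by Lemma \ref{lem:atoms} and \eqref{eq:dual}.

\smallskip
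\emph{Step 2: a decomposition.} Fix a universal $\Lambda>0$ so large that $\Gamma=\Lambda+2$ satisfies $256\,C_0\Gamma\le\Lambda^2$. We claim that for each $0\le w\in\Lb$ there is $\tilde w\in\Lb$ with $0\le\tilde w\le w$ and
\begin{equation}\label{eq:step}
\begin{gathered}
\Lip(\tilde w)\le2\Gamma\Lip(w),\qquad\Pp(\tilde w>0)\le\frac{\Pp(w>0)}{4\Gamma},\\
|\langle l,w-\tilde w\rangle|\le12\,C_0\Gamma\,\kappa_\infty(l)\Lip(w)\,\Pp(w>0).
\end{gathered}
\end{equation}
If $w$ is constant, take $\tilde w=0$. Otherwise we may assume $\Lip(w)=1$.

For $k\in\Z$, let $\varphi_k$ be the tent function which vanishes outside $(2^{k-1},2^{k+1})$ and has its peak $\varphi_k(2^k)=2^k$. It is $2$-Lipschitz, and $\sum_k\varphi_k(y)=y$ for $y\ge0$. Let $\psi_k$ be the trapezoidal function which equals $1$ on $[2^{k-1},2^{k+1}]$ and vanishes outside $(2^{k-2},2^{k+2})$. Put
$$w_k=\varphi_k(w),\qquad g_k=\psi_k(w),\qquad m_k=\Pp(g_k>0).$$
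Then $\sum_km_k\le4\Pp(w>0)$, $\E_p[g_k^2]\le m_k$ and $\E_p[|\nabla g_k|^2]\le16\cdot4^{-k}m_k$. Lemma \ref{lem:major}, applied to $g_k$ with $L=\Lambda2^{-k}$, gives $u_k$ with $0\le u_k\le1$ and
$$|\nabla u_k|\le\Lambda2^{-k}u_k,\qquad\E_p[u_k]\le C_0m_k,\qquad\Pp(g_k=1,\ u_k<1)\le16\,C_0\Lambda^{-2}m_k.$$
Define $\tilde w=\sum_kw_k(1-u_k)$. The series converges uniformly, each term is $\Gamma$-Lipschitz, and at most two terms are nonzero at any point. So the partial sums have gradients bounded by $2\Gamma$ almost everywhere, and $\Lip(\tilde w)\le2\Gamma$. The $k$-th term vanishes outside $\{g_k=1,\ u_k<1\}$, whence
$$\Pp(\tilde w>0)\le64\,C_0\Lambda^{-2}\,\Pp(w>0)\le\Pp(w>0)/(4\Gamma).$$
Finally $w-\tilde w=\sum_kw_ku_k$, and
$$w_ku_k=(2^k+w_k)u_k-2^ku_k.$$
Both functions on the right satisfy the hypothesis of \eqref{eq:hominf} with $L=\Gamma2^{-k}$. Their expectations add up to at most $3\cdot2^kC_0m_k$. Thus $|\langle l,w_ku_k\rangle|\le3C_0\Gamma\kappa_\infty(l)\,m_k$. Summing over $k$, by dominated convergence, proves \eqref{eq:step}.

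\smallskip
\emph{Step 3: $\beta_\infty(l)\le C\kappa_\infty(l)$.} Start from $w^{(0)}=w\ge0$ and let $w^{(n+1)}$ be obtained from $w^{(n)}$ by Step 2. The product $\Lip(w^{(n)})\Pp(w^{(n)}>0)$ is at least halved at each step. Also $0\le w^{(n)}\le w$ and $\Pp(w^{(n)}>0)\to0$, so $\langle l,w^{(n)}\rangle\to0$ because $l$ is integrable. Summing the last inequality of \eqref{eq:step} over $n$ gives
$$|\langle l,w\rangle|\le24\,C_0\Gamma\,\kappa_\infty(l)\Lip(w)\,\Pp(w>0).$$
For signed $w$, add the bounds for $w_+$ and $w_-$.
\end{proof}

\begin{example}\label{ex:sharp}
Neither hypothesis of Theorem \ref{th:lc} can be dropped.
\begin{enumerate}
\item \emph{The exponent $s=1$.} Let $p$ be the standard Gaussian density on $\R$. For $0<\varepsilon<1$, put
$$H_\varepsilon(x)=\min\{\log(1/\varepsilon),\log_+(1/|x|)\},\qquad l_\varepsilon=H_\varepsilon'/p.$$
Then $f_{l_\varepsilon}=H_\varepsilon/p$, so the magic factor $\kappa_1(l_\varepsilon)$ is at least $\log(1/\varepsilon)$. However, \eqref{eq:1d} is bounded uniformly in $\varepsilon$. For $I\subseteq(-2,2)$ this holds because $p$ lies between two positive constants there, and $H_\varepsilon$ is a $1$-Lipschitz function of the BMO function $\log|x|$. Any other interval either misses $(-1,1)$ or has probability at least $\Pp(1<X<2)$, and $c=0$ suffices. Hence $\sup_\varepsilon\kappa_2(l_\varepsilon)<\infty$.
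\item \emph{Log-concavity.} Let $p(x)=\frac32x^2$ on $(-1,1)$ and $l(x)=x$. An independent pair with $F(x,y)=x-y$ gives $M(l)\le2$, so $\kappa_\infty(l)\le4$. But $f_l(x)=(x^4-1)/(4x^2)$, and the interval $I=(0,1)$ in \eqref{eq:1d} gives $\beta_2(l)=\infty$. Hence $\kappa_2(l)=\infty$.
\end{enumerate}
\end{example}

\section{Application}

For a class $\mathcal H\subset L^1(p)$, let $d_{\mathcal H}(p,q)=\sup_{l\in\mathcal H}|\E_q[l]-\E_p[l]|$. Inequality \eqref{eq:LS} was designed to bound such metrics by $\sqrt{\J(p,q)}$. We can now say exactly when this is possible with a constant independent of $q$.

\begin{corollary}\label{cor:metric}
Let $p\in\mathcal G$ and $\mathcal H\subset L^1(p)$.
\begin{enumerate}[(1)]
\item Put $\beta=\sup_{l\in\mathcal H}\beta_2(l)$. The best constant $K$ such that $d_{\mathcal H}(p,q)\le K\sqrt{\J(p,q)}$ for all $q\in\mathcal Q(p)$ satisfies $\beta/3\le K\le\beta$.
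\item Suppose that $p$ is log-concave and that $d_{\mathcal H}(p,q)\le K\Lip(\log(q/p))$ for all $q\in\mathcal Q(p)$. Then, for all $s>1$ and $q\in\mathcal Q(p)$,
$$d_{\mathcal H}(p,q)\le C_sK\,\|r(p,q)\|_{L^s(q)}.$$
\end{enumerate}
\end{corollary}

\begin{proof}
Take the supremum over $l\in\mathcal H$ in Theorems \ref{th:bmo} and \ref{th:lc}.
\end{proof}

On the line, part (1) and formula \eqref{eq:1d} give an explicit criterion for every target in $\mathcal G$ and every metric $d_{\mathcal H}$. The uniform distance between densities can be treated in the same way. The proof of Theorem \ref{th:bmo} is unchanged if $\langle l,w\rangle$ is replaced by $p(z)(w(z)-\E_p[w])$ with $z\in S$. Let $p$ be continuous and positive on $S=(a,b)$, with distribution function $P$. Then Shimizu's inequality \cite{S75}, namely $\sup_S|p-q|\le K\sqrt{\J(p,q)}$, holds on $\mathcal Q(p)$ for some $K$ if and only if \eqref{eq:1d} is bounded over the functions $f_l=p(z)(\I_{[z,b)}-P)/p$, $z\in S$.

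For the total variation and Wasserstein distances, part (2) follows from E.~Milman's theorems \cite{M09,M10} that concentration implies isoperimetry under convexity. In those two cases even $s=1$ is allowed. Part (2) holds for every class, including a single function, and in this generality $s=1$ is excluded by Example \ref{ex:sharp}.

For a log-concave target, all the inequalities $d_{\mathcal H}\le K\sqrt{\J}$ follow from a single one, up to a universal factor. For $q=up\in\mathcal Q(p)$, define
$$\mathcal D(p,q)=D(u)=\sup_{X\sim p,\ X'\sim p}\E\left[\frac{|u(X)-u(X')|}{|X-X'|}\right].$$

\begin{corollary}\label{cor:largest}
Let $p\in\mathcal G$ be log-concave. Then $\mathcal D$ is of the form $d_{\mathcal H_0}$, and
$$\mathcal D(p,q)\le C\sqrt{\J(p,q)},\qquad q\in\mathcal Q(p).$$
Conversely, if $\mathcal H\subset L^1(p)$ satisfies $d_{\mathcal H}(p,\cdot)\le K\sqrt{\J(p,\cdot)}$ on $\mathcal Q(p)$, then $d_{\mathcal H}(p,\cdot)\le18K\,\mathcal D(p,\cdot)$ on $\mathcal Q(p)$.
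\end{corollary}

\begin{proof}
The class $\mathcal H_0$ in \eqref{eq:support} is symmetric and consists of centered functions, so $\mathcal D=d_{\mathcal H_0}$. Each $h\in\mathcal H_0$ has $M(h)\le1$, hence $\kappa_2(h)\le C$ by Theorem \ref{th:lc}. For the converse, each $l\in\mathcal H$ has $\beta_\infty(l)\le\beta_2(l)\le3K$ by Theorem \ref{th:bmo}. Lemma \ref{lem:atoms} then gives $|\langle l,u\rangle|\le18K\,D(u)$.
\end{proof}

Our last application concerns time averages. Let $p=e^{-V}$ be a smooth positive density on $\R^d$, and let $(X_t)$ be the Langevin diffusion $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t$. For a bounded Borel function $l$, let $\sigma(l)$ be the infimum of the numbers $\sigma>0$ for which Hoeffding's inequality
\begin{equation}\label{eq:hoeff}
{\rm P}\left(\pm\Big(\frac1T\int_0^Tl(X_t)\,dt-\E_p[l]\Big)\ge a\right)\le\|\rho\|_2\,\exp\Big(-\frac{Ta^2}{4\sigma^2}\Big)
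\end{equation}
holds for both signs, all $T,a>0$, and all initial densities $\rho p$ with $\rho\in L^2(p)$.

\begin{corollary}\label{cor:hoeff}
For every smooth positive density $p$ on $\R^d$ and every bounded Borel $l$,
$$\tfrac13\,\beta_2(l)\le\sigma(l)\le\beta_2(l).$$
If $p$ is also log-concave, then $\kappa_\infty(l)\le\sigma(l)\le C\,\kappa_\infty(l)$.
\end{corollary}

\begin{proof}
The Donsker--Varadhan information of $q$ for this diffusion is $\J(p,q)/4$. We apply the theorem of Guillin, L\'eonard, Wu and Yao \cite{GLWY09}, as restated in \cite[Theorem 1.1]{GLWW09}, to the two functions $\pm l$. It says that \eqref{eq:hoeff} is equivalent to
$$|\E_q[l]-\E_p[l]|^2\le\sigma^2\J(p,q)\quad\text{for all }q\text{ with }\sqrt{q/p}\in H^1(p).$$
By Remark \ref{rem:dense}, $\sigma(l)=\kappa_2(l)$. Theorems \ref{th:bmo} and \ref{th:lc} finish the proof.
\end{proof}

Thus, for a smooth convex potential in any dimension, the sub-Gaussian constant of the time averages of a bounded observable is determined, up to a universal factor, by the response of its equilibrium mean to Lipschitz perturbations of the potential.

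\end{document}
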